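\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rf}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Trans}{Trans}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\dist}{dist}

\title{Approximate Sections and the Tame--Wild Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

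\begin{document}

\begin{abstract}
Small eigenvalues of a quiver Laplacian are used as evidence that noisy data would satisfy a system of linear constraints if the noise were removed. We determine the acyclic quivers for which this inference is valid, for every fixed system of constraints and uniformly in the dimension of the data. On a Dynkin or Euclidean quiver, $k$ small eigenvalues guarantee a nearby representation with $k$ independent exact solutions, and its distance is bounded by a power of the $k$-th eigenvalue. On every wild quiver the inference fails, even in the presence of a spectral gap. The eigenvectors obey a similar power law precisely when the quiver is Dynkin. Thus the three representation types are characterised by the reliability of Laplacian spectra. As an application, we show that approximately compatible feature selections can be made exactly compatible on covers by at most four sets, but not on a certain cover by eight sets.
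\end{abstract}

\maketitle

\section{Introduction}

A matrix with $k$ small singular values is close to a matrix with a $k$-dimensional kernel. This is the Eckart--Young theorem \cite{EY}, and it is the reason that one may read an approximate kernel as an exact kernel obscured by noise. Sumray, Harrington and Nanda \cite{SHN} use approximate kernels to select features consistently across overlapping subsets of a dataset. They organise the selected subspaces into a quiver representation, identify compatible features with its sections, and compute approximate sections as the low eigenvectors of a \emph{quiver Laplacian}.

The Eckart--Young theorem does not say that these come from exact sections of a nearby representation, because the matrix that it produces is rarely the boundary operator of a representation. Consider the quiver $u\to v\rightrightarrows w$, with one-dimensional spaces and the maps $\eps$, $\eps$ and $0$. The vector $(1,\eps,0)$ violates the equations of a section by only $\eps^2$, yet some map must move by $\eps/2$ before a nonzero section appears. In a fixed dimension, the \L ojasiewicz inequality limits such losses to a power. In applications, however, the quiver is fixed by the design of the study while the dimensions are large. The experiment in \cite{SHN} has 1,000 dimensions at every vertex and retains 3,000 eigenvectors. One therefore needs bounds which depend on neither number.

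\subsection*{This Paper}
We treat all linear constraints at once. Let $A$ be a representation of an acyclic quiver $Q$. Consider a finite system of homogeneous linear equations whose unknowns lie in the vertex spaces of $A$ and whose coefficients are fixed linear combinations of paths. Its solution space is $\Hom(T,A)$, where the \emph{test representation} $T$ is presented by the equations. This space is the kernel of the Laplacian $L_{T,A}$ whose Dirichlet energy is
\[
\sum_{e\in Q_1}\bigl|A_e\tau_{s(e)}-\tau_{t(e)}T_e\bigr|^2 .
\]
Here $\tau=(\tau_v:T_v\to A_v)$ is a family of linear maps and $|\cdot|$ is the Hilbert--Schmidt norm. When $T$ is constant and one-dimensional, $L_{T,A}$ is the quiver Laplacian of \cite{SHN}. Our question is the following.
\begin{quote}
\emph{If $L_{T,A}$ has $k$ small eigenvalues, is $A$ close to a representation which receives $k$ independent morphisms from $T$? If so, are those morphisms close to the eigenvectors?}
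\end{quote}
The answer turns out to depend on the representation type of $Q$. Recall that a connected quiver is \emph{Dynkin} or \emph{Euclidean} if its underlying graph is an ordinary or an extended Dynkin diagram of type $A$, $D$ or $E$. These quivers are called \emph{tame}, and all others are \emph{wild}.

The closest earlier work concerns matrix pencils, which are the representations of the smallest acyclic Euclidean quiver. Van Dooren's staircase algorithm \cite{VD} finds their structure through successive rank decisions, and distances to pencils of a different structure are estimated in \cite{Bol,EEK}. Our construction is a staircase algorithm for all tame quivers. It uses the reflection functors of \cite{BGP}, whose Hilbert space versions have been studied in \cite{EW,Pan}. For sheaves on graphs, Hansen and Ghrist \cite{HG} propose comparing the least Laplacian eigenvalue with the cost of creating a section. Dimension-free correction of matrix relations is a classical subject in operator algebras \cite{Lor}, from which we borrow Voiculescu's almost commuting unitaries \cite{Voi}. Elek \cite{Ele} has related tameness to a different approximation property, measured in rank rather than norm. We know of no earlier dimension-free bound for all Euclidean quivers, and of no characterisation of tameness by such a bound.

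\subsection*{Summary of Results}
Let $Q$ be finite, connected and acyclic, and let the scalars be real or complex. Write $\|A\|=\max_e\|A_e\|$ for the largest operator norm of an edge map. A \emph{perturbation} of $A$ is a representation on the same vertex spaces. Let $\lambda_1(T,A)\le\lambda_2(T,A)\le\cdots$ be the eigenvalues of $L_{T,A}$, and set
\[
d_k(T,A)=\inf\bigl\{\|A-A'\| : \dim\Hom(T,A')\ge k\bigr\}.
\]
The Courant--Fischer theorem gives $\lambda_k\le|Q_1|\,d_k^2$. Our main result says that a converse holds for all $T$ if and only if $Q$ is tame.

\begin{theorem*}[I]\leavevmode
\begin{enumerate}
\item Suppose that $Q$ is tame. For every $T$ there is an $N$ such that
\[
\lambda_k(T,A)\le\delta^N\quad\Longrightarrow\quad d_k(T,A)\le\delta
\]
for all $k$, all $0<\delta\le\frac12$ and all $A$ with $\|A\|\le1$. For any finite set of test representations, $N$ can be chosen so that one perturbation of $A$ serves for all of them.
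\item Suppose that $Q$ is wild. There are an indecomposable $T$, a constant $c>0$, integers $k_n$ and representations $A^n$ with $\|A^n\|\le1$ such that
\[
\lambda_{k_n}(T,A^n)\to0,\qquad \lambda_{k_n+1}(T,A^n)\ge c,\qquad d_{k_n}(T,A^n)\ge c.
\]
\end{enumerate}
\end{theorem*}

\noindent The two parts are Theorems \ref{thm:tame} and \ref{thm:wild}. The first assumes no spectral gap, and this is the main difficulty in its proof. Discarding the singular values of an edge map below a threshold $\theta$ creates errors of size $\theta$, while the remaining singular values may barely exceed $\theta$. In unbounded dimension one cannot avoid this by placing $\theta$ in a gap. We instead truncate at a sink or a source, where the result is an exact quotient or subrepresentation, so that approximate morphisms retain their original accuracy.

Theorem (I) counts morphisms but does not locate them. Our second result shows that locating them separates the two kinds of tame quiver.

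\begin{theorem*}[II]
The quiver $Q$ is Dynkin if and only if for every $T$ there is an $N$ with the following property. For $0<\delta\le\frac12$, each $A$ with $\|A\|\le1$ has a perturbation $A'$ with $\|A-A'\|\le\delta$ such that every $\tau$ satisfies
\[
\dist\bigl(\tau,\Hom(T,A')\bigr)\le\delta|\tau|+\delta^{-N}\langle\tau,L_{T,A}\tau\rangle^{1/2}.
\]
\end{theorem*}

\noindent This combines Corollary \ref{cor:dynkin} with Theorem \ref{thm:euclid}.

Finally, we return to feature selection. Given a cover $\cU$, a selector assigns a subspace $S_\alpha$ of feature space to each subfamily $\alpha\subset\cU$ with nonempty intersection. It is \emph{locally compatible} in the sense of \cite{SHN} if $S_\alpha\subset S_\beta$ whenever $\beta\subset\alpha$. Define its \emph{defect} to be the largest distance from a unit vector of $S_\alpha$ to $S_\beta$ over all such pairs.

\begin{theorem*}[III]
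On a cover by at most four sets, a selector of defect at most $\delta^N$ can be made locally compatible without decreasing any $\dim S_\alpha$, while moving the subspaces of the covering sets by at most $\delta$. Here $N$ is an absolute constant and $0<\delta\le\frac12$. On a certain cover by eight sets, there are selectors whose defects tend to zero but whose costs of correction do not.
\end{theorem*}

\noindent The precise statements are Theorems \ref{thm:four} and \ref{thm:eight}. The latter also shows that the failure in Theorem (I) occurs for the ordinary quiver Laplacian of a representation built from a feature selector.

\subsection*{Outline}
In \S\ref{sec:stab} we define the notions of stability used in the proofs. In \S\ref{sec:refl} we transport them along reflections, which settles the Dynkin case. The remaining test representations of Euclidean quivers are treated in \S\ref{sec:reg}. The counterexamples are built in \S\ref{sec:obs}, and \S\ref{sec:sel} concerns feature selectors. The classical results that we use are stated in Appendix \ref{app}.

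\section{From Approximate Sections to Stability}\label{sec:stab}

Fix $\F\in\{\mathbb R,\mathbb C\}$. All quivers $Q=(s,t:Q_1\to Q_0)$ are finite and have no oriented cycles. Representations take values in finite-dimensional Hilbert spaces over $\F$, and $\dim A$ is the sum of the dimensions at the vertices. We write $M^+$ for the Moore--Penrose pseudoinverse and $P_K$ for the orthogonal projection onto $K$. The distance between two subspaces is $\|P_K-P_{K'}\|$. It equals $\|(1-P_{K'})P_K\|$ when their dimensions agree.

\begin{definition}
The space of \textbf{transformations} from $T$ to $A$ is $\Trans(T,A)=\prod_v\Hom_\F(T_v,A_v)$, with the Hilbert--Schmidt norm $|\cdot|$. The \textbf{boundary operator} and the \textbf{Laplacian} are
\[
B_{T,A}\,\tau=\bigl(A_e\tau_{s(e)}-\tau_{t(e)}T_e\bigr)_{e\in Q_1},\qquad L_{T,A}=B_{T,A}^*B_{T,A}.
\]
\end{definition}

This is the Laplacian of a sheaf over $Q$ in the sense of \cite[\S6]{SHN}. We omit the subscripts of $B$ when they are clear. Put $\hom(T,A)=\dim\Hom(T,A)$, and let $\nu_\eps(T,A)$ be the number of eigenvalues of $L_{T,A}$ in $[0,\eps^2]$. Equivalently, $\nu_\eps(T,A)$ is the largest dimension of a subspace on which $|B\tau|\le\eps|\tau|$.

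\begin{definition}\label{def:stable}
A finite set $\cT$ of representations is \textbf{stable} if there is an $N$ such that, for every $0<\delta\le\frac12$, each $A$ with $\|A\|\le1$ has a perturbation $A'$ with $\|A-A'\|\le\delta$ and
\begin{equation}\label{eq:weak}
\hom(T,A')\ge\nu_{\delta^N}(T,A)\qquad\text{for all }T\in\cT.
\end{equation}
It is \textbf{stable relative to} a finite set $\cG$ if this is required only when $\nu_\delta(I,A)=0$ for all $I\in\cG$. It is \textbf{strongly stable} if the definition of stability holds with \eqref{eq:weak} replaced by
\begin{equation}\label{eq:strong}
\dist\bigl(\tau,\Hom(T,A')\bigr)\le\delta|\tau|+\delta^{-N}|B_{T,A}\tau|\qquad\text{for all }T\in\cT\text{ and all }\tau.
\end{equation}
\end{definition}

Constants denoted by $C$, or implied by $\lesssim$ and $O(\cdot)$, depend only on the quiver and the fixed test representations. They never depend on $A$ or $\delta$. Since $\delta\le\frac12$, any such constant is bounded by a fixed power of $\delta^{-1}$.

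\begin{lemma}\label{lem:basic}
Strong stability implies stability. All three properties depend only on the isomorphism classes in $\cT$ and $\cG$. Each holds for $\cT$ if it holds for the set of indecomposable summands of members of $\cT$.
\end{lemma}
\begin{proof}
On a subspace where $|B\tau|\le\delta^{N+2}|\tau|$, the right side of \eqref{eq:strong} is at most $\frac34|\tau|$. Orthogonal projection to $\Hom(T,A')$ is therefore injective on that subspace. An isomorphism of test representations changes $|\tau|$ and $|B\tau|$ by bounded factors, which are absorbed by applying the definition with $\delta/C$ and increasing $N$. Finally, the boundary operator of an orthogonal sum of test representations is the orthogonal sum of their boundary operators.
\end{proof}

\section{Stability under Reflections}\label{sec:refl}

Fix a sink or a source $v$ of $Q$. Let $\rf Q$ be the quiver obtained by reversing the edges at $v$, and let $\F_v$ be the one-dimensional representation supported at $v$, on either quiver.

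\subsection{Reduced Representations}
For an edge $e$ incident to $v$, let $u(e)$ be its other end, and put $A_\partial=\bigoplus_eA_{u(e)}$. The edge maps at $v$ assemble into a single map $a:A_\partial\to A_v$ if $v$ is a sink, or $a:A_v\to A_\partial$ if $v$ is a source. Set $K_A=\ker a$ in the first case and $K_A=\img a$ in the second.

\begin{definition}
The representation $A$ is \textbf{reduced} if $a$ has rank $\dim A_v$, and \textbf{$\theta$-reduced} if moreover $\|a^+\|\le\theta^{-1}$. Its \textbf{reflection} $\rf A$ is the representation of $\rf Q$ which agrees with $A$ away from $v$ and has the following data at $v$:
\begin{enumerate}
\item the space $K_A$ with its inclusion into $A_\partial$, if $v$ is a sink of $Q$;
\item the space $K_A^\perp$ with the orthogonal projection from $A_\partial$, if $v$ is a source of $Q$.
\end{enumerate}
\end{definition}

Note that $\rf A$ is $1$-reduced, that $K_{\rf A}=K_A$, and that $\|\rf A\|\le1$ if $\|A\|\le1$.

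Let $T$ be a fixed reduced representation with assembled map $b$, and let $A$ be reduced. A family $y=(y_u:T_u\to A_u)_{u\ne v}$ induces a map $y_\partial:T_\partial\to A_\partial$. Define
\[
Dy=\Bigl(\bigl(A_ey_{s(e)}-y_{t(e)}T_e\bigr)_{e\text{ not incident to }v},\ (1-P_{K_A})\,y_\partial P_{K_T}\Bigr).
\]
The operator $D$ is the same for $(T,A)$ as for $(\rf T,\rf A)$. Extend $y$ to a transformation $\hat y$ by setting $\hat y_v=ay_\partial b^+$ at a sink and $\hat y_v=a^+y_\partial b$ at a source.

\begin{lemma}\label{lem:compare}
Let $A$ be $\theta$-reduced, with $\theta\le1$ and $\|A\|\le2$. If $y$ is the restriction of $\tau\in\Trans(T,A)$ to the vertices other than $v$, then
\[
|Dy|+|\tau-\hat y|\lesssim\theta^{-1}|B\tau|,\qquad |B\hat y|\lesssim|Dy|,\qquad |y|\le|\hat y|\lesssim\theta^{-1}|y|.
\]
Consequently, restriction identifies $\Hom(T,A)$ with $\ker D$, and
\begin{equation}\label{eq:count}
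\nu_\eps(T,A)\le\nu_{C\eps/\theta^2}(\rf T,\rf A)\qquad\text{whenever }\eps\le\theta/C.
\end{equation}
\end{lemma}
\begin{proof}
Put $z=(1-P_{K_A})y_\partial P_{K_T}$, and let $r$ be the part of $B\tau$ on the edges at $v$. At a sink we have $r=ay_\partial-\tau_vb$, and
\[
z=a^+rP_{K_T},\qquad \tau_v-\hat y_v=-rb^+,\qquad ay_\partial-\hat y_vb=az.
\]
At a source we have $r=a\tau_v-y_\partial b$, and
\[
z=-(1-P_{K_A})rb^+,\qquad \tau_v-\hat y_v=a^+r,\qquad a\hat y_v-y_\partial b=-zb.
\]
These identities give the three estimates and the description of $\Hom(T,A)$. If $|B\tau|\le\eps|\tau|$ with $\eps\le\theta/C$, then $|\tau|\le2|\hat y|\lesssim\theta^{-1}|y|$, and so $|Dy|\lesssim\eps\theta^{-2}|y|$. Extending $y$ to a transformation $\rf T\to\rf A$ now proves \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $A$ be $\theta$-reduced, with $\theta\le1$ and $\|A\|\le1$. Let $M$ be a perturbation of $\rf A$ with $\|M-\rf A\|\le\eta\le\theta/C$. Then $M$ is reduced, and $A$ has a reduced perturbation $A'$ which agrees with $M$ away from $v$ and satisfies $K_{A'}=K_M$ and $\|A-A'\|\lesssim\eta$. In particular, morphisms $T\to A'$ and morphisms $\rf T\to M$ have the same restrictions away from $v$, and $\hom(T,A')=\hom(\rf T,M)$.
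\end{lemma}
\begin{proof}
The assembled map of $M$ is within $O(\eta)$ of an isometry or a coisometry. Hence $M$ is reduced, and $K_M$ is within $O(\eta)$ of $K_A$ and has the same dimension. Take $a'=a(1-P_{K_M})$ at a sink and $a'=P_{K_M}a$ at a source. Then $\|a-a'\|\lesssim\eta$, so $a'$ has the same rank as $a$. Comparing dimensions gives $K_{A'}=K_M$. The pairs $(T,A')$ and $(\rf T,M)$ thus have the same operator $D$.
\end{proof}

\subsection{Truncation and Reflection}
For a set $\cT$ of indecomposables, put $\rf\cT=\{\rf T: T\in\cT,\ T\not\cong\F_v\}$. All indecomposables other than $\F_v$ are reduced, by Theorem \ref{thm:bgp}.

\begin{proposition}\label{prop:reflect}
Let $\cT$ and $\cG$ be finite sets of indecomposable representations of $Q$.
\begin{enumerate}
\item If $v$ is a sink and $\rf\cT$ is strongly stable, then $\cT$ is strongly stable.
\item If $v$ is a sink and $\rf\cT$ is stable relative to $\rf\cG\cup\{\F_v\}$, then $\cT$ is stable relative to $\cG$.
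\item If $v$ is a source and $\rf\cT$ is stable, then $\cT$ is stable.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $A$ and $\delta$ be given, and let $N$ be the exponent for $\rf\cT$. Put $\theta=c\delta$ and $\eta=c\theta$, where $c$ is a small constant. No implied constant below depends on $c$.

Split $A_v$ into the spans of the singular vectors of $a$ with singular values $>\theta$ and $\le\theta$. Let $l$ be the dimension of the second summand, and let $\tilde A$ be the compression of $A$ obtained by discarding that summand. Then $\tilde A$ is $\theta$-reduced, $\|\tilde A\|\le1$, and
\begin{equation}\label{eq:split}
\|A-\tilde A\oplus\F_v^{\,l}\|\le\theta.
\end{equation}

We wish to apply the hypothesis to $\rf\tilde A$ with tolerance $\eta$. In case (2) we must first check that this is allowed. Since the assembled map of $\rf\tilde A$ is an isometry, $\nu_\eta(\F_v,\rf\tilde A)=0$. Let $I\in\cG$ be different from $\F_v$. From $\nu_\delta(I,A)=0$ and \eqref{eq:split} we see that $B_{I,\tilde A}$ is bounded below by $\delta/2$. Given $\psi\in\Trans(\rf I,\rf\tilde A)$, let $y$ be its restriction and let $\hat y\in\Trans(I,\tilde A)$ be the extension of $y$. Lemma \ref{lem:compare}, applied on both quivers, gives
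\[
|y|\le|\hat y|\lesssim\delta^{-1}|B\hat y|\lesssim\delta^{-1}|Dy|\lesssim\delta^{-1}|B\psi|,\qquad |\psi|\lesssim|y|+|B\psi|.
\]
Hence $\nu_\eta(\rf I,\rf\tilde A)=0$ when $c$ is small.

In all three cases, the hypothesis now supplies a perturbation $M$ of $\rf\tilde A$. Lemma \ref{lem:lift} turns it into a perturbation $\tilde A'$ of $\tilde A$. Set $A'=\tilde A'\oplus\F_v^{\,l}$, so that $\|A-A'\|\le\delta$. Let $\eps$ be a sufficiently high fixed power of $\delta$.

The test representation $\F_v$ needs no further work. At a sink, every transformation out of $\F_v$ is a morphism. At a source, $\nu_\eps(\F_v,A)\le l\le\hom(\F_v,A')$. So let $T\in\cT$ be reduced. In cases (2) and (3), inequality \eqref{eq:count} gives
\begin{equation}\label{eq:chain}
\nu_{2\eps}(T,\tilde A)\le\nu_{\eta^N}(\rf T,\rf\tilde A)\le\hom(\rf T,M)=\hom(T,\tilde A').
\end{equation}

Suppose that $v$ is a source. Then $\tilde A$ is a subrepresentation of $A$, and $\Trans(T,\tilde A)$ has codimension $l\dim T_v=\hom(T,\F_v^{\,l})$ in $\Trans(T,A)$. Thus $\nu_\eps(T,A)\le\nu_\eps(T,\tilde A)+\hom(T,\F_v^{\,l})$. Together with \eqref{eq:chain}, this proves (3).

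Suppose that $v$ is a sink. Then the projection $A\to\tilde A$ is a morphism, so the image $\tilde\tau$ of $\tau\in\Trans(T,A)$ satisfies $|B\tilde\tau|\le|B\tau|$. Let $y$ be the common restriction of $\tau$ and $\tilde\tau$. We have $\tau_v=(ay_\partial-r)b^+$ with $|r|\le|B\tau|$. Projecting this identity to the discarded summand of $A_v$ gives
\begin{equation}\label{eq:tilde}
|\tau-\tilde\tau|\lesssim\theta|\tau|+|B\tau|.
\end{equation}
It follows that $\nu_\eps(T,A)\le\nu_{2\eps}(T,\tilde A)$, and \eqref{eq:chain} proves (2).

For (1), extend $y$ to $\psi\in\Trans(\rf T,\rf\tilde A)$. By Lemma \ref{lem:compare} we have $|\psi|\lesssim|\tau|$ and $|B\psi|\lesssim\theta^{-1}|B\tau|$. Strong stability provides a morphism $\rf T\to M$ whose restriction $y'$ satisfies
\[
|y-y'|\lesssim\eta|\tau|+\eta^{-N}\theta^{-1}|B\tau|.
\]
By Lemma \ref{lem:lift}, $y'$ extends to a morphism $\tau':T\to\tilde A'$. If $\tilde a$ and $\tilde a'$ are the assembled maps of $\tilde A$ and $\tilde A'$, then $\tau'_v=\tilde a'y'_\partial b^+$, while $\tilde\tau_v$ is within $O(|B\tau|)$ of $\tilde ay_\partial b^+$. Using \eqref{eq:tilde} and $\|\tilde a-\tilde a'\|\lesssim\eta$, we obtain $|\tau-\tau'|\lesssim\theta|\tau|+\eta^{-N}\theta^{-1}|B\tau|$. This is \eqref{eq:strong} with a larger exponent.
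\end{proof}

\begin{corollary}\label{cor:dynkin}
On any connected acyclic quiver, every finite set of preprojective indecomposables is strongly stable. On a Dynkin quiver, every finite set of representations is strongly stable.
\end{corollary}
\begin{proof}
Finitely many reflections at sinks turn a finite set of preprojective indecomposables into the empty set, which is strongly stable. Apply Proposition \ref{prop:reflect}(1). The second statement follows from Theorem \ref{thm:bgp} and Lemma \ref{lem:basic}.
\end{proof}

\section{Regular Test Representations}\label{sec:reg}

In this section $Q$ is Euclidean, and we use Theorem \ref{thm:dr} freely. Reflections never annihilate a regular test representation. However, by Proposition \ref{prop:reflect}(2) they allow us to assume that $A$ receives no approximate morphisms from small preinjectives. Under this assumption we will shorten regular test representations by removing their socles.

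\subsection{Embedding the Simple Regular Representations}
Fix pairwise non-isomorphic simple regular representations $E_1,\dots,E_r$. Each $\Delta_i=\End(E_i)$ is a division algebra, so it is $\mathbb R$, $\mathbb C$ or the quaternions. (If $\F=\mathbb C$, it is always $\mathbb C$.) By averaging, we choose inner products on $E_i$ for which the elements of modulus one in $\Delta_i$ are isometries. These elements then act isometrically on $\Trans(E_i,A)$ by precomposition, and they commute with $L_{E_i,A}$.

Call $\phi_{i1},\dots,\phi_{im}\in\Trans(E_i,A)$ a \emph{frame} if $(g_j)\mapsto\sum_j\phi_{ij}g_j$ is an isometry on $\Delta_i^m$. By the Gram--Schmidt process, every sum of eigenspaces of $L_{E_i,A}$ is spanned over $\Delta_i$ by a frame. A frame of length $m_i$ for each $i$ determines a transformation
\[
\phi:X\to A,\qquad\text{where }X=\bigoplus_iE_i^{m_i}.
\]

\begin{lemma}\label{lem:embed}
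Let $\cG$ be a finite set containing, up to isomorphism, all preinjective indecomposables of dimension at most $\sum_i(\dim E_i)^2$. There is a $p\ge1$ with the following property. Suppose that $\|A\|\le1$ and that $\nu_\delta(I,A)=0$ for all $I\in\cG$, where $0<\delta\le\frac12$. Suppose also that $|B\tau|\le\theta|\tau|$ on the span of each frame, where $\theta\le\delta^p$. Then
\[
\delta^p\|x\|\le\|\phi_vx\|\lesssim\|x\|\quad(x\in X_v),\qquad \|A_e\phi_{s(e)}-\phi_{t(e)}X_e\|\lesssim\theta.
\]
The exponent and the constants do not depend on the lengths $m_i$.
\end{lemma}
\begin{proof}
Each inequality may be checked on one vector $x\in X_v=\bigoplus_i(E_i)_v\otimes\F^{m_i}$ at a time. This vector lies in $\bigoplus_i(E_i)_v\otimes W_i$ for subspaces $W_i\subset\F^{m_i}$ of dimension at most $\dim E_i$. An orthonormal basis of $W_i$ gives a shorter frame. We may therefore assume that $m_i\le\dim E_i$. Both upper bounds are now immediate.

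For the lower bound, replace $A$ by the subrepresentation generated by the images of the $\phi_v$. This preserves the hypotheses. Since $Q$ has finitely many paths, it also bounds $\dim A$. There are thus finitely many possibilities for the $m_i$ and the dimension vector of $A$, and we fix one with $X\ne0$. The pairs $(A,\phi)$ with $\|A\|\le1$ and $\phi$ given by frames form a compact semialgebraic set. On it consider the continuous semialgebraic functions
\[
f=\min_{\|x\|=1}\|\phi x\|+|B\phi|,\qquad g=\min\bigl\{1,\ \lambda_1(I,A):I\in\cG\bigr\},
\]
where we ignore any $I$ with $\Trans(I,A)=0$.

We claim that $f=0$ implies $g=0$. If $f=0$, then $\phi$ is a morphism with nonzero kernel. Its image $J$ is a quotient of a regular representation, so it has no preprojective summand. If $J$ were regular, then $\ker\phi$ would be a nonzero regular subrepresentation of $X$. It would contain the image of a nonzero morphism $E_i\to X$ for some $i$, which would give a nontrivial relation $\sum_j\phi_{ij}g_j=0$. This is impossible for a frame. Hence $J$ has an indecomposable preinjective summand. That summand has dimension at most $\dim X$, so it occurs in $\cG$, and $g=0$.

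Theorem \ref{thm:loj} now gives $g^q\le Cf$ for a fixed $q$. Our hypotheses give $g\ge\delta^2$ and $|B\phi|\lesssim\delta^p$. Therefore $\min\|\phi x\|\ge C^{-1}\delta^{2q}-C\delta^p$, which is at least $\delta^p$ for large $p$.
\end{proof}

\subsection{Removing the Socle}
For a regular indecomposable $T$, let $\bar T$ be its quotient by its regular socle.

\begin{proposition}\label{prop:socle}
Let $\cT$ be a finite set of regular indecomposables, let $E_1,\dots,E_r$ be their distinct regular socles, and let $\cG$ be as in Lemma \ref{lem:embed}. If $\bar\cT=\{\bar T:T\in\cT\}$ is stable, then $\cT$ is stable relative to $\cG$.
\end{proposition}
\begin{proof}
Let $\|A\|\le1$ and $\nu_\delta(I,A)=0$ for all $I\in\cG$. Let $\theta$ be a sufficiently high fixed power of $\delta$, and put $\xi=\theta\delta^{-p}$. Let $V_i$ be the sum of the eigenspaces of $L_{E_i,A}$ with eigenvalues at most $\theta^2$. Choose frames spanning the $V_i$, and apply Lemma \ref{lem:embed} to the resulting $\phi:X\to A$. Define
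\[
A^\sharp_e=A_e-\bigl(A_e\phi_{s(e)}-\phi_{t(e)}X_e\bigr)\phi_{s(e)}^+.
\]
Then $\|A-A^\sharp\|\lesssim\xi$, and $\phi:X\to A^\sharp$ is an injective morphism. Let $q_v$ be the orthogonal projection from $A_v$ to $\bar A_v=(\img\phi_v)^\perp$, and set $\bar A_e=q_{t(e)}A_eq_{s(e)}^*$. We have $\|\bar A\|\le1$. Since $\phi^+q^*=0$, the map $q:A^\sharp\to\bar A$ is a morphism with kernel $\img\phi$.

Fix $T\in\cT$, with its exact sequence $0\to E_i\xrightarrow{\iota}T\xrightarrow{\pi}\bar T\to0$. We first show that
\begin{equation}\label{eq:upper}
\nu_{\theta^2}(T,A)\le\hom(T,X)+\nu_{C\sqrt\xi}(\bar T,\bar A).
\end{equation}
Let $Z\subset\Trans(T,A)$ be a subspace on which $|B\tau|\le\theta^2|\tau|$. For $\tau\in Z$ we have $|B(\tau\iota)|\lesssim\theta^2|\tau|$, so $\tau\iota$ lies within $O(\theta|\tau|)$ of $V_i$. As $q$ annihilates $V_i$, this gives $|q\tau\iota|\lesssim\theta|\tau|$. Put $\Phi\tau=q\tau\pi^+\in\Trans(\bar T,\bar A)$. The identity $\pi^+\pi+\iota\iota^+=1$ shows that
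\begin{equation}\label{eq:factor}
|q\tau-(\Phi\tau)\pi|\lesssim\theta|\tau|.
\end{equation}
Moreover, $|B(q\tau)|\le|B_{T,A^\sharp}\tau|\lesssim\xi|\tau|$. Since $\pi$ is a fixed surjective morphism, it follows that $|B\Phi\tau|\lesssim\xi|\tau|$.

Write $Z=Z_0\oplus Z_1$, where $Z_0$ and $Z_1$ are spanned by the singular vectors of $\Phi|_Z$ with singular values $\le\sqrt\xi$ and $>\sqrt\xi$. The subspace $\Phi(Z_1)$ shows that $\dim Z_1\le\nu_{C\sqrt\xi}(\bar T,\bar A)$. For $\tau\in Z_0$, inequality \eqref{eq:factor} gives $|q\tau|\lesssim\sqrt\xi|\tau|$. Hence $\psi=\phi^+\tau\in\Trans(T,X)$ satisfies $|\phi\psi-\tau|\lesssim\sqrt\xi|\tau|$. Consequently $|\psi|\gtrsim|\tau|$, and
\[
|B_{T,X}\psi|\le\delta^{-p}|B_{T,A^\sharp}(\phi\psi)|\lesssim\delta^{-p}\sqrt\xi\,|\psi|.
\]
The operator $B_{T,X}$ is an orthogonal sum of copies of the fixed operators $B_{T,E_j}$, so its nonzero singular values are bounded below by a constant. For small enough $\theta$ we conclude that $\dim Z_0\le\hom(T,X)$. This proves \eqref{eq:upper}.

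Apply the stability of $\bar\cT$ to $\bar A$ with tolerance $\delta/2$. For small enough $\theta$, the resulting perturbation $\bar A'$ satisfies $\hom(\bar T,\bar A')\ge\nu_{C\sqrt\xi}(\bar T,\bar A)$ for all $T\in\cT$. Set $A'=A^\sharp+q^*(\bar A'-\bar A)q$. Then $\|A-A'\|\le\delta$, and there is an exact sequence
\[
0\longrightarrow X\xrightarrow{\ \phi\ }A'\xrightarrow{\ q\ }\bar A'\longrightarrow0.
\]
It remains to show that $\hom(T,A')\ge\hom(T,X)+\hom(\bar T,\bar A')$. For this it suffices that $h\pi$ lifts to $A'$ for every morphism $h:\bar T\to\bar A'$. The obstruction lies in the image of $\pi^*:\Ext^1(\bar T,X)\to\Ext^1(T,X)$. By the Auslander--Reiten formula, $\pi^*$ is dual to the map
\[
\Hom(\mathrm{TrD}\,X,T)\longrightarrow\Hom(\mathrm{TrD}\,X,\bar T)
\]
induced by $\pi$. But $\mathrm{TrD}\,X$ is a sum of simple regular representations, so every morphism from it to $T$ lands in the regular socle $\ker\pi$. Thus $\pi^*=0$, and the lift exists.
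\end{proof}

\begin{theorem}\label{thm:tame}
Every finite set of representations of a tame acyclic quiver is stable.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic} and Corollary \ref{cor:dynkin}, we may assume that $Q$ is Euclidean and that $\cT$ consists of indecomposables. Parts (2) and (3) of Proposition \ref{prop:reflect} let us replace $\cT$ by its image under either Coxeter functor $\mathsf C^\pm$. A power of $\mathsf C^+$ removes the preprojective members, and a power of $\mathsf C^-$ then removes the preinjective members. So we may assume that all members are regular.

We induct on the largest regular length in $\cT$, the case of length zero being trivial. The sets $(\mathsf C^+)^m\cT$ have the same regular lengths as $\cT$, and the dimensions of their socles are bounded independently of $m$. By Proposition \ref{prop:socle} and induction, there is a single finite set $\cG$ of preinjective indecomposables relative to which each $(\mathsf C^+)^m\cT$ is stable. Choose $m$ so that $(\mathsf C^-)^m$ annihilates $\cG$.

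Let $v_1,\dots,v_n$ be the successive sinks at which $(\mathsf C^+)^m$ reflects. Define $\cG_0=\varnothing$ and $\cG_j=\rf\cG_{j-1}\cup\{\F_{v_j}\}$. Each member of $\cG$ is annihilated when the reflections are performed in reverse order, and just before it is annihilated it is some $\F_{v_j}$. Hence $\cG\subset\cG_n$ up to isomorphism, and $(\mathsf C^+)^m\cT$ is stable relative to $\cG_n$. Applying Proposition \ref{prop:reflect}(2) $n$ times shows that $\cT$ is stable relative to $\cG_0=\varnothing$.
\end{proof}

\section{Obstructions to Stability}\label{sec:obs}

Let $\Theta_m$ be the quiver with $m$ parallel edges from a vertex $0$ to a vertex $\infty$. We build our counterexamples on $\Theta_2$ and $\Theta_3$ and transfer them to other quivers. It suffices that their norms be bounded, since multiplying the edge maps of $T$ and $A$ by a common constant rescales $B_{T,A}$ and preserves its kernel.

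\subsection{Transferring Counterexamples}

\begin{lemma}\label{lem:transfer}
Let $Q$ be connected. Suppose that $m=2$ and $Q$ is not Dynkin, or that $m=3$ and $Q$ is wild. There is a fully faithful functor $F$ from representations of $\Theta_m$ to representations of $Q$, which extends linearly to transformations and has the following properties when $T$ is fixed and $\|A\|\lesssim1$.
\begin{enumerate}
\item We have $\|FA\|\lesssim1$, $|\tau|\le|F\tau|\lesssim|\tau|$ and $|BF\tau|=|B\tau|$. Every $\psi\in\Trans(FT,FA)$ lies within $O(|B\psi|)$ of $F\Trans(T,A)$.
\item If $M$ is a perturbation of $FA$ and $\eta=\|M-FA\|$ is below a small constant, then there are a perturbation $A'$ of $A$ and invertible maps $g=(g_u)$ on the vertex spaces of $FA$ with
\[
\|A-A'\|\lesssim\eta,\qquad\|g_u-1\|\lesssim\eta,\qquad\Hom(FT,M)\subset g\cdot F\Hom(T,A').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
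We first find a subquiver $Q'$, a source or sink $v$ of $Q'$, and a representation $E$ of $Q'\setminus v$ such that
\[
\End(E)=\F,\qquad\Ext^1(E,E)=0,\qquad\dim E_\partial\ge m.
\]
Subquivers need not be full. If $m=2$, let $Q'$ be a Euclidean subquiver. Choose $v$ where the null root equals $1$. It is a leaf if $Q'$ is a tree, and it may be taken to be a source if $Q'$ is a cycle. The indecomposable $E$ corresponding to the highest root of $Q'\setminus v$ has $\dim E_\partial=2$.

Let $m=3$. If $Q$ contains $\Theta_3$, take $Q'=\Theta_3$ and $E$ one-dimensional. Otherwise $Q$ has a Euclidean subquiver which misses a vertex. Indeed, if $Q$ is a tree then any Euclidean subquiver will do. If not, take a shortest unoriented cycle: were it spanning, a further edge of $Q$ would create a shorter cycle or a triple edge. Form $Q'$ by attaching a missing vertex $v$ along one edge, and let $E$ be a preprojective indecomposable with dimension at least $3$ at the other end of that edge.

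Choose orthonormal vectors $\xi_1,\dots,\xi_m\in E_\partial$. If $v$ is a source, let $FA$ be $E\otimes A_\infty$ on $Q'\setminus v$ and $A_0$ at $v$, with assembled map $\sum_l\xi_l\otimes A_l$. If $v$ is a sink, use $E\otimes A_0$ and $A_\infty$, with assembled map $\sum_l\xi_l^*\otimes A_l$. Extend by zero to $Q$, and define $F\tau$ by tensoring with the identity of $E$ away from $v$. On $Q'\setminus v$, the operator $B_{FT,FA}$ is an orthogonal sum of copies of $B_{E,E}$, whose kernel is spanned by the identity. This proves full faithfulness and (1).

For (2), write $E\otimes H$ for the restriction of $FA$ to $Q'\setminus v$, and put $N_e=M_e-E_e\otimes1$ there. Since $\Ext^1(E,E)=0$, the operator $B_{E,E}$ has a right inverse. Let $G$ be its tensor product with the identity of $\End_\F(H)$. This map forms fixed linear combinations of boundedly many blocks, so it is bounded for the operator norm independently of $H$. For $g=1+G\zeta$, the equations $M_eg_{s(e)}=g_{t(e)}(E_e\otimes1)$ read
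\[
\zeta_e+N_e(G\zeta)_{s(e)}=-N_e.
\]
A Neumann series gives a solution with $\|\zeta\|\lesssim\eta$. Put $g_v=1$. Then $g^{-1}Mg$ equals $E\otimes H$ on $Q'\setminus v$. Let $A'_l$ be the component along $\xi_l$ of its assembled map at $v$ in $Q'$. Every morphism $FT\to g^{-1}Mg$ has the form $F\tau$, because $\End(E)=\F$. Its equations on the edges at $v$ imply that $\tau\in\Hom(T,A')$.
\end{proof}

\subsection{Eigenvectors beyond Dynkin Type}

\begin{theorem}\label{thm:euclid}
Every connected acyclic quiver which is not Dynkin has a representation $T$ such that $\{T\}$ is not strongly stable.
\end{theorem}
\begin{proof}
We begin on $\Theta_2$. Let $T$ have the maps $T_1=(0\ \,1)$ and $T_2=(1\ \,0)$ from $\F^2$ to $\F$, and let $f_1,f_2$ be the standard basis of $\F^2$. Let $W$ and $H$ have orthonormal bases $e_0,\dots,e_{n-1}$ and $e_0,\dots,e_n$. Define $x:W\to H$, $J:W\to W$ and $\Lambda:H\to H$ by
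\[
xe_i=2^{-i}e_i,\qquad Je_i=e_{i+1},\qquad\Lambda e_i=\tfrac12e_{i+1},
\]
where $J$ and $\Lambda$ annihilate the last basis vectors. Then $\|\Lambda x-xJ\|=2^{-n}$. Let $A$ have the maps $A_1(w,h)=h$ and $A_2(w,h)=xw+\Lambda h$ from $W\oplus H$ to $H$. For $w\in W$, define $\tau^w$ by
\[
\tau^w_0f_1=(w,0),\qquad\tau^w_0f_2=(-Jw,xw),\qquad\tau^w_\infty(1)=xw.
\]
We have $|\tau^w|\le2\|w\|$ and $|B\tau^w|\le2^{-n}\|w\|$.

Suppose that $\|A-A'\|\le\eta$ and that every $\tau^w$ lies within $\eta\|w\|$ of $\Hom(T,A')$. We claim that $\eta\gtrsim n^{-3/2}$. We may assume that $\eta$ is small. After applying an automorphism of $W\oplus H$ within $O(\eta)$ of the identity, we have $A_1'=A_1$ and $A'_2(w,h)=x'w+\Lambda'h$, where $x'$ and $\Lambda'$ are within $O(\eta)$ of $x$ and $\Lambda$. A morphism $T\to A'$ then has the form
\[
f_1\mapsto(w_1,0),\qquad f_2\mapsto(w_2,x'w_1),\qquad\text{where }x'w_2+\Lambda'x'w_1=0.
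\]
The vectors $w_1$ which occur form a subspace within $O(\eta)$ of every unit vector of $W$, so they fill $W$. Hence $\img x'$ is invariant under $\Lambda'$. It therefore contains the vectors $u_i=(2\Lambda')^ix'e_0$ for $0\le i\le n$, and
\[
\|u_i-e_i\|\le(1+C\eta)^{n+1}-1.
\]
If $\eta n^{3/2}$ were below a small constant, then $\sum_i\|u_i-e_i\|^2<1$, and these $n+1$ vectors would be independent. Since $\dim\img x'\le n$, the claim follows.

By Lemma \ref{lem:transfer}, the same claim holds for $FT$, $FA$ and the transformations $F\tau^w$ on $Q$. Strong stability with $\delta=n^{-2}$ would give $\eta\lesssim n^{-2}+n^{2N}2^{-n}$, a contradiction for large $n$.
\end{proof}

\subsection{Eigenvalues beyond Tame Type}
The next lemma uses Voiculescu's unitaries \cite{Voi} and the winding number argument of Exel and Loring \cite{EL}. We include the proof in order to cover real scalars.

\begin{lemma}\label{lem:voic}
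There is a $c>0$ such that, for all large $n$, there are operators $X,Y$ on a finite-dimensional Hilbert space $H$ over $\F$ with
\[
\|X\|,\|Y\|\le4,\qquad\|XY-YX\|\le2\pi/n,
\]
and no commuting operators $X',Y'$ satisfy $\|X-X'\|,\|Y-Y'\|\le c$.
\end{lemma}
\begin{proof}
Let $\omega=e^{2\pi i/n}$, let $U=\operatorname{diag}(1,\omega,\dots,\omega^{n-1})$, and let $V$ be the cyclic shift with $UV=\omega VU$. Regard $H=\mathbb C^n$ as a space over $\F$, and take $X=U+3i$ and $Y=V$.

Let $\F=\mathbb C$. If $X',Y'$ exist, join $(U,V)$ to $(X'-3i,Y')$ by a segment $(U_s,V_s)$. For each $s$, the path
\[
t\longmapsto\det\bigl((1-t)V_sU_s+tU_sV_s\bigr),\qquad0\le t\le1,
\]
is closed. It avoids zero, because the matrix is within $O(c+1/n)$ of the unitary $VU$. At $s=0$ the path is $\det(VU)(1-t+t\omega)^n$, which winds once around zero. At $s=1$ it is constant. This is a contradiction.

Let $\F=\mathbb R$. The complexifications of $X$ and $Y$ are $(U+3i)\oplus(\bar U-3i)$ and $V\oplus\bar V$. Let $P'$ be the Riesz projection of the complexification of $X'$ for the circle $|z-3i|=2$. It commutes with $X'$ and $Y'$, and it is within $O(c)$ of the projection to the first summand. Use $P'$ to identify that summand with $\img P'$. The restrictions of $X'$ and $Y'$ become a commuting complex pair within $O(c)$ of $(U+3i,V)$, which is impossible for small $c$.
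\end{proof}

\begin{theorem}\label{thm:wild}
Let $Q$ be connected, acyclic and wild. There is an indecomposable $T$ such that, for all large $n$, some $k$ and some $A$ with $\|A\|\le1$ satisfy
\[
\lambda_k(T,A)\lesssim n^{-2},\qquad\lambda_{k+1}(T,A)\gtrsim1,\qquad d_k(T,A)\gtrsim1.
\]
\end{theorem}
\begin{proof}
We begin on $\Theta_3$, encoding a commutator as in Strassen's equations \cite{Str}. Let $T_0$ and $T_\infty$ be the spaces of linear and quadratic forms in variables $z_1,z_2,z_3$, and let $T_l$ be multiplication by $z_l$. An endomorphism $g$ of $T$ satisfies $z_ig_0(z_j)=z_jg_0(z_i)$, so it is a scalar. Hence $T$ is indecomposable.

Take $H,X,Y$ from Lemma \ref{lem:voic}, put $k=\dim H$, and let $A$ have the maps $(A_1,A_2,A_3)=(1,X,Y)$ from $H$ to $H$. Each $h\in H$ defines a transformation by
\[
\tau_0(z_j)=A_jh,\qquad\tau_\infty(z_iz_j)=A_iA_jh\quad(i\le j).
\]
The only equation which fails has error $(YX-XY)h$. Thus $\lambda_k\lesssim n^{-2}$. On the other hand, every transformation $\tau$ satisfies $\|A_i\tau_0(z_j)-A_j\tau_0(z_i)\|\lesssim|B\tau|$. Since $A_1=1$, we get $|\tau|\lesssim|B\tau|$ on the subspace $\tau_0(z_1)=0$, which has codimension $k$. Thus $\lambda_{k+1}\gtrsim1$.

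Let $A'$ be close to $A$, and put $X'=(A_1')^{-1}A_2'$ and $Y'=(A'_1)^{-1}A_3'$. A morphism $\tau:T\to A'$ with $\tau_0(z_1)=h$ has $\tau_0(z_2)=X'h$ and $\tau_0(z_3)=Y'h$. So it is determined by $h$, and $X'Y'h=Y'X'h$. If $\hom(T,A')\ge k$, then $X'$ and $Y'$ commute. Lemma \ref{lem:voic} gives $d_k\gtrsim1$.

Finally, $FT$ is indecomposable. Lemma \ref{lem:transfer}(1) transfers the two eigenvalue bounds to $(FT,FA)$, and Lemma \ref{lem:transfer}(2) transfers the bound on $d_k$.
\end{proof}

\section{Compatibility of Feature Selectors}\label{sec:sel}

Let $\cU$ be a cover, and call a nonempty $\alpha\subset\cU$ \emph{admissible} if its members have a common point. We regard the output of a selector as an arbitrary family of subspaces $S_\alpha$ of a feature space $\mathcal H$, indexed by the admissible sets. Its defect is the maximum of $\|(1-P_{S_\beta})P_{S_\alpha}\|$ over $\beta\subset\alpha$. A \emph{$\delta$-correction} is a family $S'$ of defect zero such that $\dim S'_\alpha\ge\dim S_\alpha$ for all $\alpha$, and $S'_U$ is within $\delta$ of $S_U$ for all $U\in\cU$.

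\begin{theorem}\label{thm:four}
There is an absolute constant $N$ such that, if $|\cU|\le4$ and $0<\delta\le\frac12$, every family of defect at most $\delta^N$ has a $\delta$-correction $S'$. If $|\cU|\le3$, one may also arrange that every unit vector of every $S_\alpha$ lies within $\delta$ of $S'_\alpha$.
\end{theorem}
\begin{proof}
The inclusions $S_U\hookrightarrow\mathcal H$ form a representation $A$ of the star with $|\cU|$ arms. This quiver is Dynkin for $|\cU|\le3$ and Euclidean for $|\cU|=4$. Let $T_\alpha$ have $\F$ at the centre and on the arms in $\alpha$, with identity maps, and zero elsewhere. If the defect is $\eps$, then each $h\in S_\alpha$ gives a transformation $\tau=(h,(P_{S_U}h)_{U\in\alpha})$ with $|B\tau|\le2\eps\|h\|$. Hence $\nu_{2\eps}(T_\alpha,A)\ge\dim S_\alpha$.

Apply Theorem \ref{thm:tame} to the set of all $T_\alpha$, with tolerance $\delta/8$. The resulting maps $A'_U$ are injective, and $S'_U=\img A'_U$ is within $\delta$ of $S_U$. Put $S'_\alpha=\bigcap_{U\in\alpha}S'_U$. Evaluation at the centre identifies $\Hom(T_\alpha,A')$ with $S'_\alpha$, so $S'$ is a $\delta$-correction. If $|\cU|\le3$, use Corollary \ref{cor:dynkin} instead and apply \eqref{eq:strong} to $\tau$.
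\end{proof}

For the counterexample, let $\cU$ consist of the four rows and the four columns of a $4\times4$ grid. There are 24 admissible sets: the eight singletons and the sixteen pairs of a row and a column. The \emph{dual representation} of a family $S$, as in \cite[\S3]{SHN}, has the spaces $S_\alpha$ and the orthogonal projections $S_U\to S_\alpha$ for each pair $\alpha$ and each $U\in\alpha$.

\begin{theorem}\label{thm:eight}
There is a $c>0$ such that, for all large $n$, this cover carries a family $S$ of defect $O(1/n)$ with the following properties.
\begin{enumerate}
\item The family has no $c$-correction.
\item With $m=\dim\mathcal H$, the quiver Laplacian of its dual representation satisfies $\lambda_m\lesssim n^{-2}$ and $\lambda_{m+1}\ge c$. Yet no representation within $c$ of the dual representation has $m$ independent sections.
\end{enumerate}
\end{theorem}
\begin{proof}
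The construction is an operator version of Gallucci's configuration of four lines and four transversals, whose last incidence expresses commutativity (see \cite{Cox}). Take $H,X,Y$ from Lemma \ref{lem:voic}, and put $k=\dim H$. Let $\mathcal H$ consist of the arrays $(h_{ab})_{a,b\in\{0,1\}}$ of vectors in $H$, so that $m=4k$. Assign to the rows and columns the $2k$-dimensional subspaces given by the following equations, imposed for both values of the free index:
\[
\begin{array}{llll}
R_1: h_{1b}=0,\quad&R_2: h_{0b}=0,\quad&R_3: h_{1b}=h_{0b},\quad&R_4: h_{1b}=Xh_{0b},\\[2pt]
C_1: h_{a1}=0,&C_2: h_{a0}=0,&C_3: h_{a1}=h_{a0},&C_4: h_{a1}=Yh_{a0}.
\end{array}
\]
For $(i,j)\ne(4,4)$, set $S_{ij}=R_i\cap C_j$. Let $S_{44}$ consist of the arrays $(h_{00},h_{10},h_{01},h_{11})=(h,Xh,Yh,XYh)$. All sixteen subspaces have dimension $k$, and the defect is $O(1/n)$.

(1) Suppose that $R_i'$ and $C_j'$ are within a small $\eta$ of $R_i$ and $C_j$, and that all $R_i'\cap C_j'$ have dimension at least $k$. For $i,j\le2$, every unit vector of $R_i'\cap C_j'$ is within $2\eta$ of the coordinate block $S_{ij}$. These four intersections therefore have dimension exactly $k$. An automorphism of $\mathcal H$ within $O(\eta)$ of the identity carries them to the four blocks. After applying it, we have $R_i'=R_i$ and $C_j'=C_j$ for $i,j\le2$.

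For $i\ge3$, the subspace $R_i'$ is the graph of a map $(h_{00},h_{01})\mapsto(h_{10},h_{11})$. This map is block diagonal, because $R'_i$ meets both $C_1$ and $C_2$ in dimension at least $k$. The same holds for the columns. So for $i,j\in\{3,4\}$ we have
\[
R_i':\ h_{1b}=x_{ib}h_{0b},\qquad C_j':\ h_{a1}=y_{ja}h_{a0},
\]
where $x_{3b},x_{4b},y_{3a},y_{4a}$ are within $O(\eta)$ of $1,X,1,Y$. The condition $\dim(R_i'\cap C_j')\ge k$ now says that $x_{i1}y_{j0}=y_{j1}x_{i0}$. Put $X'=x_{30}^{-1}x_{40}$ and $Y'=y_{30}^{-1}y_{40}$, and let $w$ be the invertible map $x_{31}y_{30}=y_{31}x_{30}$. The cases $(4,3)$ and $(3,4)$ give $x_{41}y_{30}=wX'$ and $y_{41}x_{30}=wY'$. The case $(4,4)$ then gives
\[
wX'Y'=x_{41}y_{40}=y_{41}x_{40}=wY'X'.
\]
Thus $X'$ and $Y'$ commute, and Lemma \ref{lem:voic} bounds $\eta$ from below.

(2) For $h\in\mathcal H$, put $\gamma(h)=(P_{S_\alpha}h)_\alpha$. Then $|\gamma(h)|\ge\|h\|$ and $|B\gamma(h)|\lesssim\|h\|/n$, so $\lambda_m\lesssim n^{-2}$.

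Next, note the orthogonal decompositions $R_i=S_{i1}\oplus S_{i2}$ and $C_j=S_{1j}\oplus S_{2j}$. Let $x$ be a vector of the total space which vanishes at the four $S_{ij}$ with $i,j\le2$. The edge equations bound its components by $O(|Bx|)$ in the following order: at $R_1$ and $R_2$, at all $S_{1j}$ and $S_{2j}$, at all $C_j$, at all $S_{ij}$, and at $R_3$ and $R_4$. Such vectors form a subspace of codimension $m$, so $\lambda_{m+1}\gtrsim1$.

Suppose that a perturbation $A'$ of small size $\eta$ has an $m$-dimensional space $\Gamma$ of sections. By the spectral gap, both $\Gamma$ and $\gamma(\mathcal H)$ lie within $O(\eta+1/n)$ of the span of the first $m$ eigenvectors. Hence $\gamma'=P_\Gamma\gamma$ is within $O(\eta+1/n)$ of $\gamma$. The adjoint of each component $\gamma'_\alpha:\mathcal H\to S_\alpha$ is then equally close to the inclusion of $S_\alpha$. So $S'_\alpha=\img(\gamma'_\alpha)^*$ has the same dimension as $S_\alpha$ and lies within $O(\eta+1/n)$ of it. On each edge $e:U\to\alpha$ we have $\gamma'_\alpha=A'_e\gamma'_U$, and therefore $S'_\alpha\subset S'_U$. This contradicts (1) if $\eta$ and $1/n$ are both small.
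\end{proof}

\begin{remark}
Three questions are left open. First, Theorem \ref{thm:euclid} excludes a power law for eigenvectors on Euclidean quivers, but it does not exclude a slower dimension-free bound. Second, Theorem \ref{thm:wild} shows that the $k$ approximate morphisms cannot all be made exact, but we do not know whether a fixed proportion of them can be obstructed. This is likely to need a different example, since Voiculescu's obstruction disappears after an asymptotically negligible increase in dimension \cite{LS}. Third, the star with five arms is wild, so some linear constraint on five subspaces is unstable. We have not determined whether local compatibility itself can always be corrected on covers by five, six or seven sets.
\end{remark}

\appendix
\section{Classical Results on Quivers and Semialgebraic Functions}\label{app}

Let $Q$ be connected and acyclic. The cokernel of $B_{T,A}$ is $\Ext^1(T,A)$. The vertices may be ordered so that each is a sink after reflecting at its predecessors. The composite of these reflections is the \emph{Coxeter functor} $\mathsf C^+$, and the reflections at sources in the reverse order give $\mathsf C^-$. An indecomposable is \emph{preprojective} if a power of $\mathsf C^+$ annihilates it, \emph{preinjective} if a power of $\mathsf C^-$ does, and \emph{regular} otherwise. Direct sums of regular indecomposables are also called regular.

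Every connected graph which is not Dynkin contains a Euclidean subgraph. The \emph{null root} of a Euclidean graph is the least positive integer vector $z$ with $2z_v=\sum_ez_{u(e)}$ at every vertex $v$, where the sum runs over the edges at $v$. Some vertex has $z_v=1$. Deleting it leaves a Dynkin graph whose highest root is the restriction of $z$.

\begin{theorem}[See \cite{BGP,DR}]\label{thm:bgp}
At a sink or source $v$, every indecomposable other than $\F_v$ is reduced. The reflections at $v$ give mutually inverse bijections between the isomorphism classes of these indecomposables on $Q$ and on $\rf Q$. A preprojective indecomposable $E$ has $\End(E)=\F$ and $\Ext^1(E,E)=0$. If $Q$ is Dynkin, then every indecomposable is preprojective, and the dimension vectors of the indecomposables are the positive roots.
\end{theorem}

\begin{theorem}[See \cite{DR} and {\cite[Ch.~IV, VIII]{ARS}}]\label{thm:dr}
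Let $Q$ be Euclidean.
\begin{enumerate}
\item There are infinitely many preprojective and infinitely many preinjective indecomposables. They are determined by their dimension vectors, which lie within a bounded distance of multiples of the null root.
\item Every morphism from a regular representation to a preprojective one is zero.
\item The regular representations form an abelian subcategory, closed under kernels and cokernels, on which $\mathsf C^+$ and $\mathsf C^-$ are inverse equivalences. If $T$ is regular, the dimension vector of $(\mathsf C^+)^mT$ is periodic in $m$.
\item Every regular indecomposable is uniserial in this subcategory. The terms \emph{simple regular}, \emph{regular socle} and \emph{regular length} refer to this subcategory.
\item The inverse Auslander--Reiten translate $\mathrm{TrD}$ permutes the simple regular representations, and $\Ext^1(T,X)$ is naturally dual to $\Hom(\mathrm{TrD}\,X,T)$.
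\end{enumerate}
\end{theorem}

\begin{theorem}[\L ojasiewicz inequality, see {\cite[Corollary 2.6.7]{BCR}}]\label{thm:loj}
Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|^q\le C|f|$ for some positive $q$ and $C$.
\end{theorem}

\end{document}
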